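# Online Influence Maximization under the Independent Cascade Model with Node-Level Feedback and Arbitrary Hidden Adoptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization, a learner repeatedly seeds a social network whose influence probabilities are unknown. Under node-level feedback, it sees only who adopts and when. Existing algorithms that learn from this feedback assume that every adoption by a non-seed was caused by a neighbor. In practice, people also adopt for outside reasons that are hidden and correlated among friends, and such adoptions can imitate contagion exactly. This raises the question: *can one learn the best seed set without being able to tell contagion from homophily in the observed cascades?*

We study the independent cascade model with an adversary who, in every round, secretly makes any set of nodes adopt at any times after the launch. We give an algorithm with regret $\widetilde O(n^2m\sqrt T)$ against the best fixed seed set, on any graph with $n$ nodes and $m$ edges. The bound has no approximation factor and needs no assumption on the influence probabilities. In this setting, earlier guarantees either lose a factor $1-1/e$ or grow exponentially with the seed budget. The result is statistical, since the algorithm takes exponential time. We also show that no polynomial regret bound is possible when the hidden events are refusals instead of adoptions.

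## 1. Introduction

Suppose a firm gives a product to $k$ users of a social network and lets word of mouth do the rest. Influence maximization asks which users to choose so that the expected number of adopters is largest (Kempe et al., 2003). In the online version, the influence probabilities are unknown and must be learned over $T$ campaigns.

What the firm can learn depends on what it sees. With *edge-level* feedback it sees who persuaded whom, and $\widetilde O(\sqrt T)$ regret is well understood (Wang & Chen, 2017; Wen et al., 2017). With *node-level* feedback it sees only adoption times (Vaswani et al., 2015). For the independent cascade (IC) model, Zhang et al. (2022) and Agarwal, Deolankar & Ghuge (2026) obtain $\widetilde O(\sqrt T)$ regret from this weaker feedback. The latter work estimates the probability that a *set* of newly active neighbors activates a node, so it does not need to know which neighbor was responsible.

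These algorithms do need to know that *some* neighbor was responsible, and a firm that sees only adoption times does not know this. Friends have similar tastes and see the same advertisements, so they often adopt one after another without influencing each other. Aral et al. (2009) attribute more than half of the apparent contagion in their data to homophily. Myers et al. (2012) attribute 29% of the information volume on Twitter to external sources. Shalizi & Thomas (2011) show that homophily and contagion are generically confounded in observational data.

The confounding can be complete. For any fixed seed set, outside adoptions can reproduce the law of any cascade, timestamps included, even if all influence probabilities are zero. An optimistic learner can then be misled forever. If the many followers of a node $u$ always adopt on their own just after the launch, the learner credits them to $u$ and never tries a node with fewer followers but real influence.

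Knowing the true influence probabilities would not settle the matter, because a seed is wasted on people who would have adopted anyway. The best seed set depends on the joint law of the outside adoptions. That law has exponentially many parameters, may change between rounds, and is masked by the learner's own cascade. This leads to our main question:

> *Can a learner with node-level feedback achieve $\mathrm{poly}(n)\cdot\sqrt T$ regret against the best seed set when the influence probabilities are unknown and outside adoptions are arbitrary and hidden?*

We show that it can, up to a logarithmic factor, and without ever deciding which adoptions came from outside.

### 1.1. Problem Setup

**Cascades with Outside Adoptions.** Let $G=(V,E)$ be a directed graph without loops, with $n$ nodes, $m$ edges and influence probabilities $p\in[0,1]^E$. We assume $2\le n\le m$, adding edges of probability zero if necessary. Let $d_v$ be the in-degree of $v$. For a budget $1\le k\le n$, the feasible seed sets are $\mathcal S=\{S\subseteq V:|S|\le k\}$.

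An *outside schedule* is a vector $Z\in\{1,2,\dots,\infty\}^V$. At step $0$, the launch, exactly the seeds $S$ are active. A node $u$ that became active at step $\tau-1$ makes one attempt on each out-neighbor $v$ at step $\tau$, which succeeds independently with probability $p_{uv}$. An inactive node $v$ becomes active at step $\tau$ if an attempt on it succeeds or if $Z_v=\tau$.

Let $B=\{v:Z_v<\infty\}$, and declare each edge $e$ *live* independently with probability $p_e$. The final active set is then the set of nodes reachable from $S\cup B$ along live edges.

**The Online Setting.** The learner knows $G$, $k$ and $T$. The vector $p$ is fixed and unknown. In round $t$:

1. The environment secretly picks a schedule $Z_t$, with outside adopters $B_t$. The choice may be random and may depend on all earlier rounds. It may not depend on the learner's coins or the live edges of round $t$.
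2. The learner picks $S_t\in\mathcal S$.
3. The learner observes the activation time of every node, and hence the final active set $A_t$.

Let $f_t(S)$ be the expected number of nodes reachable from $S\cup B_t$, with the expectation over live edges only. The regret is

$$R(T)=\max_{S\in\mathcal S}\ \mathbb E\Big[\sum_{t=1}^T\big(f_t(S)-f_t(S_t)\big)\Big].$$

The usual model is the case $B_t=\emptyset$. Drawing $Z_t$ from an arbitrary joint distribution models latent homophily. Other choices model media shocks, seasonal demand, or a rival seller who reacts to past campaigns.

### 1.2. Main Result and Techniques

**Theorem 1.1** (Informal). *There is a learner with node-level feedback that has $R(T)=\widetilde O(n^2m\sqrt T)$ for every graph, every $p$ and every environment.*

The $\sqrt T$ rate is optimal, since the problem contains a two-armed bandit. To our knowledge, two kinds of guarantee were previously available in this model.

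- Exp3 (Auer et al., 2002), with one arm per seed set, has regret $\widetilde O(n\sqrt{|\mathcal S|T})$. This is exponential in $k$.
- Adversarial submodular bandit algorithms (Pasteris et al., 2024; Nikolaou & Terzi, 2026) have polynomial bounds, but only against a $1-1/e$ fraction of the optimum. Such a guarantee allows $R(T)$ to be linear in $T$.

Without outside adoptions, Agarwal et al. (2026) bound the regret relative to their offline oracle by $\widetilde O(\gamma^{-1}n\sqrt T\sum_v d_v^{3/2})$. Here $\gamma\le\min_v\prod_u(1-p_{uv})$ can be exponentially small. Our bound tolerates the adversary and does not involve $\gamma$, at the cost of at most a further factor $n$.

*Remark 1.2* (On computation). Our algorithm takes exponential time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner satisfies Theorem 1.1, because it would solve the NP-hard offline problem. Section 4.2 gives a simple polynomial-time learner for i.i.d. schedules and any approximation ratio $\alpha<1$.

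*Remark 1.3* (On the adversary). It matters that the hidden events are adoptions. If nodes can secretly *refuse* to adopt, no bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with $c>0$ is possible, even when $p$ is known (Section 4.1).

**Our Techniques.** The first idea is to learn from the nodes that did *not* adopt. The cause of an adoption is ambiguous, but an inactive node is certainly not an outside adopter, and the edges among inactive nodes have not been tried. We therefore simulate reverse reachable sets (Borgs et al., 2014) inside the inactive part of the graph. When $p$ is known, reweighting these sets gives an unbiased loss estimate for every seed set. Its average second moment is at most $n^2$, whatever the adversary does.

The main difficulty is that the simulation needs $p$. We obtain unconfounded estimates of $p$ from randomized single-seed experiments, but we can afford only about $\sqrt T$ of them. They leave an error of order $T^{-1/4}$, and balancing the cost of experiments against the resulting bias gives only $T^{2/3}$ regret.

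The second idea removes this bias. We run exponential weights over pairs consisting of a seed set and a candidate for $p$, and we add a correction term to the loss estimate. The correction has mean zero at the true $p$. Averaged over the learner's weights, it cancels the bias to first order. The coefficients of the bias depend on the hidden set $B_t$, but the correction does not use them. What remains is of second order, about $T^{-1/2}$ per round.

## 2. Our Algorithm

We call the algorithm REVERSE-HEDGE. Its parameters are

$$L=\ln(4mT^2),\qquad \epsilon=\frac{mL}{\sqrt T},\qquad \eta=\frac1{n^2\sqrt T},\qquad \lambda=nm\eta .$$

**Theorem 2.1.** *There is an absolute constant $c$ such that, for every $G$, $k$, $p$, $T$ and every environment of Section 1.1,* REVERSE-HEDGE *satisfies*

$$R(T)\le c\,n^2m\sqrt T\,\ln(4mT^2).$$

If $(n+1)\epsilon>1$, then $nT\le 2n^2mL\sqrt T$ and arbitrary play meets the bound. We assume $(n+1)\epsilon\le1$ from now on, which implies $T\ge2$.

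### 2.1. Algorithm Overview

The *reverse reachable (RR) set* of a node $v$ is the set of nodes that reach $v$ along live edges, including $v$. Fix $A\subseteq V$ and $x\in[0,1]^E$. Delete $A$ from $G$, and make each remaining edge $e$ live with probability $x_e$. Define

$$\rho_{x,A}(W)=\text{the expected number of nodes }v\notin A\text{ whose RR set is }W .$$

Write $\rho=\rho_{p,\emptyset}$ and $\psi_S(W)=\mathbf 1\{S\cap W=\emptyset\}$. Throughout, $W$ ranges over nonempty sets. A node stays inactive exactly when its RR set misses $S\cup B_t$. So the loss $\ell_t(S)=n-f_t(S)$ equals

$$\ell_t(S)=\sum_{W\subseteq V\setminus B_t}\rho(W)\,\psi_S(W).\tag{1}$$

The algorithm rests on two identities. The first holds by definition, for every $x$:

$$\sum_W\rho_{x,A}(W)=n-|A|.\tag{2}$$

The second is the case $x=p$ of Lemma 3.2 below. If $A$ is the final active set produced by seeds $S$ and outside adopters $B$, then

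$$\mathbb E[\rho_{p,A}(W)]=\rho(W)\,\psi_B(W)\,\psi_S(W).\tag{3}$$

Suppose the learner knew $p$ and drew $S_t$ at random, missing $W$ with probability $q(W)$. By (1) and (3), the sum $\sum_W\rho_{p,A_t}(W)\psi_S(W)/q(W)$ would be an unbiased estimate of $\ell_t(S)$ for every $S$. The next two subsections adapt this estimate to unknown $p$.

### 2.2. Parameter Estimation from Probes

For each of the $n+1$ seed sets $\emptyset$ and $\{u\}$, $u\in V$, a round is a *probe* of that set with probability $\epsilon$. All other rounds are *regular*. For a node $v$ and an edge $(u,v)$, we keep two counters:

- $C_{t,v}$ is the number of probes of $\emptyset$ before round $t$ in which $v$ was inactive after step 1.
- $C_{t,uv}$ is the same count for probes of $\{u\}$.

The adversary does not know which rounds are probes, so it suppresses both counters in the same proportion. Their ratio therefore estimates $1-p_{uv}$.

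The set of *calibrated* nodes is $K_t=\{v:C_{t,v}\ge576m^2L\}$. For an edge $e=(u,v)$, let

$$r_{t,e}=12\sqrt{L/C_{t,v}}\quad\text{if }v\in K_t,\qquad r_{t,e}=1\quad\text{otherwise}.$$

In the first case $r_{t,e}\le1/(2m)$. Starting from the grid $\mathcal X_0=\{0,\frac1{mT},\frac2{mT},\dots,1\}^E$, the candidates for $p$ in round $t$ are

$$\mathcal X_t=\Big\{x\in\mathcal X_{t-1}:\ \Big|1-x_{uv}-\frac{C_{t,uv}}{C_{t,v}}\Big|\le\frac{r_{t,uv}}2\ \text{ for all }(u,v)\in E\text{ with }v\in K_t\Big\}.\tag{4}$$

Any two points of $\mathcal X_t$ differ by at most $r_{t,e}$ in coordinate $e$.

### 2.3. Corrected Loss Estimates

The learner keeps a distribution $Q_t$ with full support on $\mathcal S\times\mathcal X_t$. With $(S,x)\sim Q_t$, define

$$q_t(W)=\Pr(S\cap W=\emptyset),\qquad \bar x_t=\mathbb E[x],\qquad \bar x_t^W=\mathbb E[x\mid S\cap W=\emptyset],$$

$$M_t=\mathrm{Cov}(x)+\lambda D_t^2,\qquad D_t=\mathrm{diag}(r_{t,e})_{e\in E}.$$

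We have $q_t(W)>0$ because $\emptyset\in\mathcal S$. In a regular round, the learner draws $(S_t,x_t)\sim Q_t$, plays $S_t$ and observes $A_t$. It then charges each pair $(S,x)$ the loss

$$\hat\ell_t(S,x)=\sum_{W\subseteq K_t}\rho_{x,A_t}(W)\left[\frac{\psi_S(W)}{q_t(W)}+(x_t-\bar x_t^W)^\top M_t^{-1}(x-\bar x_t)\right].\tag{5}$$

The second term in the bracket is the correction. Given that $S_t$ misses $W$, the vector $x_t-\bar x_t^W$ has mean zero. By (3), the correction therefore adds no bias at $x=p$.

To see what it achieves, average (5) over $(S,x)\sim Q_t$. To first order, the uncorrected term evaluates $\rho_{x,A_t}(W)$ at the point $x=\bar x^W_t$, which varies with $W$. The correction moves this point to $x_t$, which is the same for all $W$. By (2), the terms then sum to $n-|A_t|$ once all inactive nodes are calibrated. This is the loss actually suffered, even though $x_t\ne p$.

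---

**Algorithm 1** REVERSE-HEDGE

For $t=1,\dots,T$:

1. Compute $K_t$ and $\mathcal X_t$ by (4).
2. Set $Q_t(S,x)\propto\exp\big(-\eta\sum_{i<t}\hat\ell_i(S,x)\big)$ on $\mathcal S\times\mathcal X_t$.
3. With probability $(n+1)\epsilon$, probe a uniformly random set of size at most one, update the counters, and set $\hat\ell_t=0$.
4. Otherwise draw $(S_t,x_t)\sim Q_t$, play $S_t$, and define $\hat\ell_t$ by (5).

If $\mathcal X_t$ is empty, skip line 2 and play $\emptyset$ in line 4.

---

*Remark 2.2.* Regular rounds use only the final active set. Timing is used only in the probes, of which there are $\widetilde O(nm\sqrt T)$ in expectation, and there only to see who is active after one step.

## 3. Regret Analysis

This section proves Theorem 2.1 from three lemmas, whose proofs are in Appendix B. Let $p^\circ\in\mathcal X_0$ be a grid point nearest to $p$. For $U\subseteq V$, let $E_U$ be the set of edges whose head lies in $U$. Define

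$$s_t=\sum_{e\in E_{K_t\setminus B_t}}r_{t,e}\ \le\ \frac12,\qquad \chi_t=\mathbf 1\{K_t\cup B_t\ne V\}.$$

The first lemma controls the probes. The adversary can keep a node uncalibrated by making it adopt at step 1. In such rounds, however, the edges into that node do not matter.

**Lemma 3.1** (Probing Lemma). *There are events $\mathcal G_1\supseteq\dots\supseteq\mathcal G_T$, where $\mathcal G_t$ is determined before round $t$ and $\mathcal G_1$ always holds, such that $\Pr(\mathcal G_T)\ge1-1/T$. On $\mathcal G_t$, we have $p^\circ\in\mathcal X_t$ and $|x_e-p_e|\le r_{t,e}$ for all $x\in\mathcal X_t$ and $e\in E$. Moreover, on every sample path,*

$$\sum_t\mathbf 1_{\mathcal G_t}\,s_t^2\le\frac{360\,m^2L^2}{\epsilon},\qquad \sum_t\mathbf 1_{\mathcal G_t}\,\chi_t\le\frac{1200\,nm^2L}{\epsilon}.$$

The second lemma describes the effect of simulating with the wrong probabilities. Its error bounds do not depend on the seed set. This is needed because the weight $1/q_t(W)$ can be exponentially large, so rarely played seed sets can matter.

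**Lemma 3.2** (Expansion Lemma). *Fix $B\subseteq V$, a set $U\subseteq V\setminus B$, and radii $r_e\ge0$ with $s=\sum_{e\in E_U}r_e\le1/2$. Let $\mu_S(x,W)=\mathbb E[\rho_{x,A}(W)]$, where $A$ is the set reachable from $S\cup B$ under $p$. Then $\mu_S(x,W)=0$ if $W$ meets $B$. For $W\subseteq U$, we can write*

$$\mu_S(x,W)=\psi_S(W)\big(\rho(W)+J_{S,W}^\top(x-p)+H_{S,W}(x)\big)$$

*with vectors $J_{S,W}\in\mathbb R^E$ and functions $H_{S,W}$ that have the following properties.*

*(i) There are numbers $b(W),h(W)\ge0$, independent of $S$, such that $\sum_er_e|(J_{S,W})_e|\le b(W)$, and $|H_{S,W}(x)|\le h(W)$ whenever $|x_e-p_e|\le r_e$ for all $e$. They satisfy*

$$\sum_{W\subseteq U}b(W)\le2ns,\qquad\sum_{W\subseteq U}h(W)\le4ns^2 .$$

*(ii) If $U=V\setminus B$, then $\sum_{W\subseteq U}\psi_S(W)J_{S,W}=0$ for every $S$.*

The third lemma is the core of the analysis. The parameter error enters it only through $s_t^2$.

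**Lemma 3.3** (Cancellation Lemma). *In every round with $\mathcal X_t\neq\emptyset$, we have $\eta\hat\ell_t\ge-1$ on $\mathcal S\times\mathcal X_t$. Let $\mathbb E_t$ denote expectation given the past, the schedule $Z_t$, and the event that round $t$ is regular. On $\mathcal G_t$:*

*(a) $\ \mathbb E_t[\hat\ell_t(S,p^\circ)]\le\ell_t(S)+8n^2/\sqrt T$ for every $S\in\mathcal S$;*

*(b) $\ \mathbb E_t\,\mathbb E_{Q_t}[\hat\ell_t(S,x)]\ge\mathbb E_{Q_t}[\ell_t(S)]-2n\chi_t-n\sqrt m\,(\lambda+9s_t^2)$;*

*(c) $\ \mathbb E_t\,\mathbb E_{Q_t}[\hat\ell_t(S,x)^2]\le12n^2m$.*

*Proof of Theorem 2.1.* Fix a comparator $S^*\in\mathcal S$.

**Step 1: Exponential weights on a shrinking support.** Let $\Phi_t$ be the sum of $\exp(-\eta\sum_{i<t}\hat\ell_i)$ over $\mathcal S\times\mathcal X_t$. Let $\Phi_t^+$ be the same sum with $i\le t$ in the exponent. The sets $\mathcal X_t$ are nested, so $\Phi_{t+1}\le\Phi_t^+$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$,

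$$\ln\Phi_t^+\le\ln\Phi_t-\eta\,\mathbb E_{Q_t}[\hat\ell_t]+\eta^2\,\mathbb E_{Q_t}[\hat\ell_t^2].$$

Also $\ln\Phi_1\le n\ln2+m\ln(mT+1)\le mL$. In the last round $t$ for which $\mathcal G_t$ holds, the pair $(S^*,p^\circ)$ contributes to $\Phi_t^+$. Telescoping up to that round gives

$$\sum_t\mathbf 1_{\mathcal G_t}\big(\mathbb E_{Q_t}[\hat\ell_t]-\hat\ell_t(S^*,p^\circ)\big)\le\frac{mL}\eta+\eta\sum_t\mathbf 1_{\mathcal G_t}\,\mathbb E_{Q_t}[\hat\ell_t^2].\tag{6}$$

**Step 2: From estimated losses to true losses.** Let $I_t$ indicate that $\mathcal G_t$ holds and round $t$ is regular. Probes contribute zero to both sums in (6). In a regular round, $S_t$ is drawn from $Q_t$ independently of $Z_t$, given the past. Taking expectations in (6) and applying Lemma 3.3 gives

$$\mathbb E\sum_tI_t\big(\ell_t(S_t)-\ell_t(S^*)\big)\le\frac{mL}\eta+12\eta n^2mT+8n^2\sqrt T+n\sqrt m\,\lambda T+\mathbb E\sum_t\mathbf 1_{\mathcal G_t}\big(2n\chi_t+9n\sqrt m\,s_t^2\big).$$

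**Step 3: Summing the errors.** By Lemma 3.1 and the choice of parameters, the right side is at most

$$\big(n^2mL+12m+8n^2+m^{3/2}+2400\,n^2m+3240\,nm^{3/2}L\big)\sqrt T .$$

Since $\sqrt m\le n$, this is $O(n^2mL\sqrt T)$.

**The remaining rounds.** Each round contributes at most $n$ to the regret. The probes thus contribute at most $n(n+1)\epsilon T\le2n^2mL\sqrt T$ in expectation. The rounds in which $\mathcal G_t$ fails contribute at most $nT\Pr(\mathcal G_T^c)\le n$. ∎

## 4. Complementary Results

### 4.1. Hidden Refusals

Suppose that there are no outside adoptions, but in each round a hidden set of nodes *refuses*. These nodes stay inactive even when seeded. Inactivity then no longer shows that a node was not reached, and (3) fails. The following bound uses the parity construction that Simchowitz et al. (2016) used for best-of-$k$ bandits.

**Proposition 4.1.** *Let $n\ge2k$ be even and let $T\le\frac12\binom{n/2}{k}$. There is a graph on $n$ nodes, with known $p$, such that every learner has $R(T)\ge2^{-k-2}nT$ for some i.i.d. distribution of refusals. This holds even with edge-level feedback.*

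*Proof.* Take $\nu=n/2$ sources and $\nu$ targets, with an edge of probability one from every source to every target. Targets never refuse. In the null instance, each source is willing independently with probability $1/2$. For a set $S^*$ of $k$ sources, instance $S^*$ conditions this law on $S^*$ having an odd number of willing members.

In instance $S^*$, playing $S^*$ always activates all targets and has expected reward at least $\nu+k/2$. Any other feasible set omits a member of $S^*$, so its feedback has the same law as in the null instance. If it contains $j$ sources, its expected reward is at most $j/2+\nu-2^{-j}(\nu-k+j)$. The gap is at least $2^{-j}\nu$ for $j\ge1$, and at least $\nu-k/2\ge\nu/2$ for $j=0$. In all cases it is at least $2^{-k}\nu$.

By averaging, some $S^*$ is never played in the null instance with probability at least $1/2$. This event has the same probability in instance $S^*$, where the regret is therefore at least $\frac12T\,2^{-k}\nu$. ∎

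Fixing $k>C/c$ and letting $n$ grow rules out any general bound $O(n^CT^{1-c})$.

### 4.2. Polynomial Time with an Approximate Oracle

Here the schedules are i.i.d. from an arbitrary unknown law, and $f=\mathbb E f_t$. An *$\alpha$-oracle* takes a list of RR sets and a budget. It returns a seed set within the budget that hits at least $\alpha$ times as many listed sets as the best one. This is the selection step of RR-set algorithms, and greedy gives $\alpha=1-1/e$.

For $\alpha<1$, a routine argument suffices. Partial enumeration (Nemhauser et al., 1978) improves the ratio slightly, and the improvement absorbs the estimation error. No such slack exists in Theorem 2.1.

**Proposition 4.2.** *For i.i.d. schedules and $\alpha<1$, there is a polynomial-time learner with an $\alpha$-oracle such that*

$$\alpha T\max_{S\in\mathcal S}f(S)-\mathbb E\sum_tf(S_t)=O\Big(\frac{n^4m^2L}{(1-\alpha)^2}\Big).$$

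*Proof.* Let $N=\lceil64n^2m^2L/(1-\alpha)^2\rceil$ and $\delta=\sqrt{L/N}$. Play $\emptyset$ and each singleton $N$ times. Let $\hat a_v$ and $\hat a_{uv}$ be the fractions of plays of $\emptyset$ and of $\{u\}$ in which $v$ is inactive after step 1. Their means are $a_v=\Pr(Z_v\ne1)$ and $a_v(1-p_{uv})$.

Set $1-\hat p_{uv}=\min\{1,\hat a_{uv}/\hat a_v\}$, with $\hat p_{uv}=0$ if $\hat a_v=0$. By Hoeffding's inequality, all the fractions are within $\delta$ of their means with probability at least $1-1/T$. Then $\hat a_v|\hat p_{uv}-p_{uv}|\le2\delta$, and so $a_v|\hat p_{uv}-p_{uv}|\le3\delta$.

Next play $\emptyset$ another $N$ times. For each final set $A$, sample live edges in $G-A$ from $\hat p$ and list the RR sets of all $v\notin A$. Let $\hat g(S)$ be the number of listed sets that $S$ hits, divided by $N$.

With $p$ in place of $\hat p$, the mean of $\hat g(S)$ would be $f(S)-f(\emptyset)$, by (1) and (3). Since $\Pr(v\notin A)\le a_v$, coupling the edges shows that using $\hat p$ changes the mean by at most $3nm\delta$. By Hoeffding's inequality and a union bound, the sampling error is at most $nm\delta$ for all $S$, with probability at least $1-1/T$. The total error is at most $4nm\delta\le(1-\alpha)/2$.

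For each node $u$, call the oracle with budget $k-1$ on the listed sets that miss $u$, and add $u$ to its answer. Play the result $\hat S$ with the largest $\hat g$ in all remaining rounds. Let $S^*$ maximize $f$, with $|S^*|=k$. Some $u\in S^*$ has $\hat g(\{u\})\ge\hat g(S^*)/k$, so

$$\hat g(\hat S)\ge\hat g(\{u\})+\alpha\big(\hat g(S^*)-\hat g(\{u\})\big)\ge\Big(\alpha+\frac{1-\alpha}k\Big)\hat g(S^*).$$

Hence $f(\hat S)\ge(\alpha+\frac{1-\alpha}k)f(S^*)-(1-\alpha)\ge\alpha f(S^*)$, because $f(S^*)\ge k$. The exploration rounds and the failure events cost at most $n(n+2)N+2n$. ∎

## 5. Conclusion

We have shown that node-level feedback suffices for $\widetilde O(\sqrt T)$ regret against the best seed set, with polynomial dependence on the network, even when an adversary mixes hidden adoptions into every cascade. The learner reads its losses from the inactive nodes, and it needs the influence probabilities only to accuracy about $T^{-1/4}$.

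Several questions remain. We have not optimized the factor $n^2m$. We do not know whether Proposition 4.2 extends to adversarial schedules for ratios above $1-1/e$. Our probes use the fact that nobody adopts before the launch, and it would be interesting to remove this condition, or to treat the linear threshold model.

## A. Further Related Work

**Spontaneous Adoption.** The closest model is that of Sun et al. (2020), whose boosted influence spread is our objective. They solve the offline problem with RR sets, assuming that all parameters are known and that nodes self-activate independently. Feng & Chen (2021) study the identifiability of IC parameters in the presence of unobserved confounders. Neither work considers regret. Identity (3) is a form of the final-size identity for epidemics of Ball (1986).

**Bandits with Adversarial Components.** In semiparametric bandits (Krishnamurthy et al., 2018), an adversary adds the same hidden term to the reward of every action. In our problem, the hidden variable changes which action is best. Liu, Wei & Zimmert (2025) treat general problems with a fixed stochastic part and an adversarial part. They keep weights over policy–model pairs and bound regret by a decision-estimation coefficient, which must then be bounded for each problem. We also weight pairs, but we construct the loss estimate explicitly.

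**Origins of the Estimator.** The first term of (5) is an importance-weighted estimate as in Exp4 (Auer et al., 2002), with $W$ playing the role of a context. The correction has the shape of the linear bandit estimator of Dani et al. (2007), applied to candidate parameters instead of actions. Making an estimate insensitive to a nuisance parameter to first order, so that accuracy $T^{-1/4}$ suffices, is the principle of Neyman orthogonality (Chernozhukov et al., 2018). Spending about $\sqrt T$ rounds on forced exploration appears in Yang & Truong (2021), and in Liu & Wang (2023), who then linearize the model.

## B. Proofs of the Lemmas

### B.1. Proof of the Probing Lemma (Lemma 3.1)

Let $N_{t,v}$ be the number of rounds $i<t$ with $Z_{i,v}\ne1$. In a round with $Z_{i,v}=1$, the node $v$ is active after step 1, so its counters do not change.

Now consider a round with $Z_{i,v}\ne1$, and condition on the past and on $Z_i$. Only the seeds make attempts at step 1. So $C_{\cdot,v}$ increases with probability $\epsilon$, and $C_{\cdot,uv}$ increases with probability $\epsilon(1-p_{uv})$. These rounds are selected before their outcomes are drawn. The successive increments of any one counter along them are therefore i.i.d. Bernoulli variables.

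Let $\mathcal G_t$ be the event that, for all $i\le t$, all $v$ and all $(u,v)\in E$, with $y=\epsilon N_{i,v}$,

$$|C_{i,v}-y|\le\sqrt{2yL}+L,\qquad|C_{i,uv}-(1-p_{uv})y|\le\sqrt{2yL}+L.\tag{7}$$

By Bernstein's inequality, a binomial variable with mean at most $y$ deviates from its mean by more than $\sqrt{2yL}+L$ with probability at most $2e^{-L}$. There are at most $2m$ counters and $T$ possible values of $N_{i,v}$. Hence $\Pr(\mathcal G_T^c)\le4mTe^{-L}=1/T$.

**Coverage.** Assume $\mathcal G_t$, and write $C=C_{t,v}$ and $y=\epsilon N_{t,v}$. Since $\sqrt{2yL}\le y/2+L$, inequality (7) gives

$$y\le2C+4L.\tag{8}$$

If $v\in K_t$, then $y\le2.5\,C$, and so

$$|C_{t,uv}-(1-p_{uv})C|\le2\sqrt{5CL}+2L\le5\sqrt{CL}.$$

Also $|p^\circ_{uv}-p_{uv}|\le1/(mT)\le\sqrt{L/C}$. Thus both $p$ and $p^\circ$ satisfy the constraint in (4), whose tolerance is $6\sqrt{L/C}$. The same holds in all earlier rounds, so $p^\circ\in\mathcal X_t$. It also follows that $|x_e-p_e|\le r_{t,e}$ for all $x\in\mathcal X_t$. For an edge with an uncalibrated head, this last inequality is trivial.

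**The two sums.** If $v\notin B_t$, then $N_{t+1,v}=N_{t,v}+1$. So $N_{t,v}$ takes distinct values in the rounds with $v\notin B_t$. For $v\in K_t$ we have $N_{t,v}\ge C_{t,v}\ge1$. On $\mathcal G_t$, the Cauchy–Schwarz inequality and $y\le2.5\,C$ give

$$s_t^2\le m\sum_{v\in K_t\setminus B_t}\frac{144\,L\,d_v}{C_{t,v}}\le\frac{360\,mL}{\epsilon}\sum_{v\in K_t\setminus B_t}\frac{d_v}{N_{t,v}} .$$

Summing over $t$ and using $\sum_{j\le T}1/j\le L$ proves the first bound.

If $\chi_t=1$, some node $v$ lies outside $K_t\cup B_t$. By (8), it has $\epsilon N_{t,v}\le1153\,m^2L$. Each node can therefore play this role in at most $1153\,m^2L/\epsilon+1$ rounds, which proves the second bound. ∎

### B.2. Proof of the Expansion Lemma (Lemma 3.2)

Let $E(X,W)$ be the set of edges from $X$ to $W$. Let $g_x(W)$ be the expected number of nodes $v\in W$ that are reached from every node of $W$ along live edges inside $W$, under probabilities $x$. If $W$ meets $A$, then $\rho_{x,A}(W)=0$. Otherwise,

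$$\rho_{x,A}(W)=g_x(W)\prod_{e\in E(V\setminus(A\cup W),\,W)}(1-x_e).\tag{9}$$

In particular, $\mu_S(x,W)=0$ if $W$ meets $S\cup B$. If $W$ meets $S$, we set $J_{S,W}=0$ and $H_{S,W}=0$.

Suppose that $W$ misses $S\cup B$. Let $A'$ be the set reachable from $S\cup B$ in $G-W$ under $p$. It is independent of the edges into $W$. The set $A$ misses $W$ exactly when no edge of $E(A',W)$ is live, and in that case $A=A'$. By (9),

$$\mu_S(x,W)=\mathbb E\Big[\rho_{x,A'}(W)\prod_{e\in E(A',W)}(1-p_e)\Big]=\mathbb E\big[\rho_{z,\emptyset}(W)\big],$$

where the random vector $z$ equals $p$ on $E(A',W)$ and $x$ elsewhere.

The function $z\mapsto\rho_{z,\emptyset}(W)$ is affine in each coordinate and depends only on the coordinates in $E_W$. For $F\subseteq E$, let $\partial_F\rho(W)$ be its mixed partial derivative at $p$ in the coordinates of $F$. Expanding around $p$ gives, for all $x\in[0,1]^E$,

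$$\mu_S(x,W)=\sum_{F\subseteq E_W}\Pr\big(F\cap E(A',W)=\emptyset\big)\ \partial_F\rho(W)\prod_{e\in F}(x_e-p_e).\tag{10}$$

The term $F=\emptyset$ is $\rho(W)$. The terms with $|F|=1$ define $J_{S,W}$, and the rest define $H_{S,W}$. The seed set enters only through the probabilities, which are at most one. For $W\subseteq U$, we may therefore take

$$b(W)=\sum_{e\in E_U}r_e\,|\partial_{\{e\}}\rho(W)|,\qquad h(W)=\sum_{F\subseteq E_U,\ |F|\ge2}|\partial_F\rho(W)|\prod_{e\in F}r_e .$$

The derivative $\partial_F\rho$ is an alternating sum of the $2^{|F|}$ measures $\rho_{z,\emptyset}$ in which $z$ is $0$ or $1$ on $F$ and equals $p$ elsewhere. Each has total mass $n$, so $\sum_W|\partial_F\rho(W)|\le2^{|F|}n$. Hence $\sum_{W\subseteq U}b(W)\le2ns$. Since $2s\le1$, we also get

$$\sum_{W\subseteq U}h(W)\le n\sum_{j\ge2}\frac{(2s)^j}{j!}\le4ns^2 .$$

This proves (i).

For (ii), let $U=V\setminus B$. By (2), the polynomial $\sum_{W\subseteq U}\mu_S(x,W)$ equals $n-\mathbb E|A|$ for all $x\in[0,1]^E$. It is constant, so its linear term at $p$ vanishes. ∎

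### B.3. Proof of the Cancellation Lemma (Lemma 3.3)

We drop the index $t$. Write $(S',x')$ for the pair drawn by the learner and $\mathbb E'$ for expectation over it. The symbol $\mathbb E_Q$ averages over the separate pair $(S,x)\sim Q$ that is being charged. Let $\Sigma=\mathrm{Cov}_Q(x)$, so that $M=\Sigma+\lambda D^2$, and write $\|w\|^2_{M^{-1}}=w^\top M^{-1}w$. For a fixed $W$, abbreviate

$$\psi'=\psi_{S'}(W),\qquad w=x'-\bar x^W,\qquad\Gamma=\frac{\psi_S(W)}{q(W)}+w^\top M^{-1}(x-\bar x).$$

**A pointwise bound.** The coordinates of $D^{-1}w$ and $D^{-1}(x-\bar x)$ lie in $[-1,1]$, and $M\succeq\lambda D^2$. Hence

$$|w^\top M^{-1}(x-\bar x)|\le\|w\|_{M^{-1}}\|x-\bar x\|_{M^{-1}}\le m/\lambda.\tag{11}$$

With (2), this gives $\hat\ell\ge-nm/\lambda=-1/\eta$.

**Moments of $\Gamma$.** We have $\mathbb E'[\psi']=q(W)$ and $\mathbb E'[\psi'w]=0$. So for every $(S,x)$,

$$\mathbb E'[\psi'\,\Gamma]=\psi_S(W).\tag{12}$$

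For every $(S',x')$, the identity $\Sigma M^{-1}=I-\lambda D^2M^{-1}$ gives

$$\mathbb E_Q[(x-p)\,\Gamma]=(\bar x^W-p)+\Sigma M^{-1}w=(x'-p)-\lambda D^2M^{-1}w.\tag{13}$$

The point $\bar x^W$ is the mean of $x'$ given $\psi'=1$, and a mean minimizes expected squared distance. Therefore

$$\mathbb E'\big[\psi'\|w\|^2_{M^{-1}}\big]\le\mathbb E'\|x'-\bar x\|^2_{M^{-1}}=\mathrm{tr}(\Sigma M^{-1})\le m.\tag{14}$$

Finally, $\mathbb E_Q[(w^\top M^{-1}(x-\bar x))^2]=w^\top M^{-1}\Sigma M^{-1}w\le\|w\|^2_{M^{-1}}$. Together with (14), this gives

$$\mathbb E'\big[\psi'\,\mathbb E_Q|\Gamma|\big]\le1+\sqrt m\le2\sqrt m,\qquad\mathbb E'\big[\psi'\,\mathbb E_Q\Gamma^2\big]\le2+2m\le4m.\tag{15}$$

Now assume $\mathcal G_t$ and let $U=K\setminus B$. Given $S'$, the final set is independent of $x'$. By Lemma 3.2,

$$\mathbb E_t[\hat\ell(S,x)]=\sum_{W\subseteq U}\mathbb E'\Big[\psi'\big(\rho(W)+J_{S',W}^\top(x-p)+H_{S',W}(x)\big)\,\Gamma\Big].\tag{16}$$

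**Part (a).** By (12) and (1), the terms of (16) containing $\rho(W)$ sum to $\sum_{W\subseteq U}\rho(W)\psi_S(W)\le\ell(S)$.

For the other terms at $x=p^\circ$, apply Lemma 3.2(i) with all radii equal to $1/(mT)$. The resulting bounds $b(W)+h(W)$ sum to at most $4n/T$. By (11), $\mathbb E'[\psi'|\Gamma|]\le1+m/\lambda\le2n\sqrt T$. These terms therefore contribute at most $8n^2/\sqrt T$.

**Part (b).** Apply Lemma 3.2 with the radii $r_{t,e}$, so that $s=s_t$. Average (16) over $Q$ and consider its three terms in turn.

*Constant term.* By (12), it equals $\sum_{W\subseteq U}\rho(W)q(W)$. If $\chi=0$, then $U=V\setminus B$ and this is $\mathbb E_Q[\ell(S)]$. If $\chi=1$, it is nonnegative and so at least $\mathbb E_Q[\ell(S)]-n$.

*Linear term.* By (13), it equals

$$\mathbb E'\Big[\Big(\sum_{W\subseteq U}\psi_{S'}(W)J_{S',W}\Big)^{\!\top}(x'-p)\Big]-\sum_{W\subseteq U}\mathbb E'\big[\psi'\,J_{S',W}^\top\,\lambda D^2M^{-1}w\big].$$

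If $\chi=0$, the first part is zero by Lemma 3.2(ii). If $\chi=1$, its absolute value is at most $\sum_Wb(W)\le n$.

For the second part, $(M^{-1})_{ee}\le1/(\lambda r_e^2)$. The Cauchy–Schwarz inequality then gives

$$\big|(\lambda D^2M^{-1}w)_e\big|\le\sqrt\lambda\,r_e\,\|w\|_{M^{-1}} .$$

By (14), the second part has absolute value at most

$$\sqrt{\lambda m}\sum_Wb(W)\le2ns\sqrt{\lambda m}\le n\sqrt m\,(\lambda+s^2).$$

*Remainder.* By (15), its absolute value is at most $2\sqrt m\sum_Wh(W)\le8n\sqrt m\,s^2$.

Adding the three bounds proves (b).

**Part (c).** By (2) and the Cauchy–Schwarz inequality, $\hat\ell(S,x)^2\le n\sum_{W\subseteq K}\rho_{x,A}(W)\,\Gamma^2$. Take expectations and use Lemma 3.2(i) and (15):

$$\mathbb E_t\,\mathbb E_Q[\hat\ell^2]\le n\sum_{W\subseteq U}\big(\rho(W)+b(W)+h(W)\big)\,\mathbb E'\big[\psi'\,\mathbb E_Q\Gamma^2\big]\le n\cdot3n\cdot4m=12n^2m .\qquad∎$$
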